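# Differentiable Equilibrium Computation with a Cubic Rate and Convergent Derivatives for Combinatorial Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue and Nakamura gave a differentiable algorithm for equilibria of combinatorial congestion games. Its error is $O(1/T^2)$ after $T$ softmin calls and $T$ cost evaluations, and they left open whether its derivatives converge. We give a deterministic differentiable algorithm with error $\tilde O(1/T^3)$ in the same oracle model, for arbitrary increasing Lipschitz costs. With $n$ resources, the error also decays as $\exp(-\Omega((T/n)^{1/4}))$, whatever the geometry of the strategy polytope. For twice differentiable costs with positive slopes, the backpropagated Jacobian converges at this stretched-exponential rate at every parameter where the equilibrium is differentiable. Strict complementarity is not required. The exponent $3$ is optimal among methods that treat resources symmetrically.

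## 1 Introduction

In a combinatorial congestion game (CCG), a continuum of players choose sets of resources, such as paths or Steiner trees, and a resource becomes more expensive as its load grows. A designer who tunes capacities or tolls needs both the resulting equilibrium and its derivative in the tuned parameters.

Sakaue and Nakamura [1] approximate both in one computation. Their algorithm consists of differentiable steps. It sees the strategies only through a softmin oracle, which a zero-suppressed decision diagram (ZDD) evaluates in linear time. Their main theorem bounds the potential error after $T$ iterations by $O(L_0\ln d/T^2)$. Here $d$ is the number of strategies, and $L_0$ is a smoothness constant on $\mathbb R^d$ that can be exponentially large. They ask how to weaken the dependence on $L_0$, how to make linearly convergent methods differentiable, and whether the computed derivatives converge.

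**Our contribution** is a differentiable algorithm that strengthens their theorem in three ways.

- The rate improves from $T^{-2}$ to $\tilde O(T^{-3})$, counting both softmin calls and cost evaluations. The constant depends polynomially on the slopes of the costs, the strategy size and $\ln d$.
- Accuracy $\varepsilon$ never takes more than $\tilde O(n)$ calls. Neither strong convexity nor a condition number of the polytope enters.
- The Jacobian of the output converges to that of the equilibrium wherever the latter exists, and it stays bounded at all other parameters.

The price is extra arithmetic between oracle calls, which does not depend on the ZDD size.

**Notation.** We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$, and $\|\cdot\|$ for the Euclidean or spectral norm. The convex conjugate of $\phi$ is $\phi^*$. The symbol $\tilde O$ hides powers of the logarithm $\Lambda$ defined in Section 2.2. Arithmetic is exact.

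### 1.1 Problem setting

**Games and equilibria.** Let $\mathcal S\subseteq2^{[n]}$ be the strategy family, with every resource in some strategy. Put
$$d=|\mathcal S|,\qquad H=1+\ln d,\qquad h=\max_{S\in\mathcal S}|S|,\qquad \mathcal C=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}.$$
Resource $i$ has a strictly increasing cost $c_i(\cdot;\theta):\mathbb R\to\mathbb R$, where $\theta\in\Theta\subseteq\mathbb R^k$. The equilibrium load $y(\theta)$ minimizes $f(y;\theta)=\sum_i\int_0^{y_i}c_i(u;\theta)\,du$ over $\mathcal C$. In the Stackelberg model, a leader minimizes a function $F(\theta,y(\theta))$.

We measure error by the players' average excess cost, which dominates the potential error:
$$\operatorname{gap}(y;\theta):=\max_{S\in\mathcal S}\langle c(y;\theta),y-\mathbf 1_S\rangle\ \ge\ f(y;\theta)-f(y(\theta);\theta).$$

**Oracles.** A *cost evaluation* returns $c(y;\theta)=\nabla f(y;\theta)$. A *softmin call* returns
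$$\mu_{\mathcal S}(\lambda)=\frac{\sum_S\mathbf 1_S\,e^{-\langle\lambda,\mathbf 1_S\rangle}}{\sum_Se^{-\langle\lambda,\mathbf 1_S\rangle}}.$$

**Assumption A.** Each $c_i(\cdot;\theta)$ is $\beta_i$-Lipschitz, for known $\beta_i>0$.

Define
$$L_1=\max_S\Big(\sum_{i\in S}\sqrt{\beta_i}\Big)^2,\qquad L_2=\max_S\sum_{i\in S}\beta_i .$$
Then $L_2\le L_1\le hL_2\le h^2\max_i\beta_i$.

The hypothesis of [1] is that $z\mapsto f(\sum_Sz_S\mathbf 1_S)$ is $L_0$-smooth. It implies Assumption A with $\beta_i=L_0$. Indeed, restriction to a coordinate axis shows that $\sum_{i\in S}c_i$ is $L_0$-Lipschitz, and all the summands are increasing.

The next assumption is used only for the guarantees on derivatives.

**Assumption B.** The set $\Theta$ is open, each $c_i$ is $C^2$ on $\mathbb R\times\Theta$, and $\partial_yc_i>0$ on $[0,1]\times\Theta$. For a known $M\ge1$, the first and second partial derivatives of $c_i$ are at most $M\beta_i(1+|y|)$ in absolute value.

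Both cost models in the experiments of [1] satisfy A and B on a neighborhood of their parameter set.

### 1.2 Related work

The algorithm of [1] is an entropic accelerated method [2]. The standard $\ell_1$ analysis of such methods [3] already gives $O(L_2\ln d/T^2)$, and we regard this as the dimension-free rate to beat. Linearly convergent Frank–Wolfe variants depend on the geometry of $\mathcal C$ [4]. Cutting-plane methods reach high accuracy with a number of calls at least linear in $n$ [5, 6]. Neither family is differentiable. Masiha et al. [7] avoid derivatives by combining a zeroth-order leader with an $O(1/T)$ equilibrium solver.

Cubic rates have appeared in other oracle models. Karmarkar, O'Carroll and Sidford [8] solve $\ell_2$–$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products, which corresponds to a cubic rate for squared distance. Theirs is the closest work in technique: our use of several earlier iterates as anchors comes from their prox multi-point method. In our setting, their queries would be vectors with $d$ entries. Ball acceleration [9] reaches the same exponent with a local optimization oracle. Cubic gradient complexity is also known on the $\ell_1$ ball [10, 11], where the feasible set is given explicitly.

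Coupling localization with line search follows Bubeck and Lee [12]. Our localization potential adds Vaidya's volumetric barrier [13] to logarithmic losses, as Jézéquel, Ostrovskii and Gaillard [14] do for portfolio selection. Log-determinant mistake bounds go back to the second-order perceptron [15].

It is known that Newton steps erase errors in derivatives [16, 17], and that derivatives of Sinkhorn's algorithm converge at a fixed regularization [18]. Patriksson [19] studies when traffic equilibria are differentiable. Our derivative result lets the regularization vanish, and it assumes no regularity of the equilibrium beyond differentiability at the point in question.

## 2 Differentiable equilibrium computation by localization

### 2.1 Technical overview

We minimize the dual of an entropy-regularized potential [20], halving the temperature between stages. Within a stage, a cutting-plane routine proposes a point, and we search the segment between this point and an average of earlier iterates.

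The averaging ensures that all softmin distributions of the stage lie below a single measure of small total mass. Hence only a few directions can have large curvature during the stage. This bounds the log-determinant of the cuts, which in turn bounds the number of cuts. The conjugate of $f$ may be sharply curved in every direction, so we treat it by an implicit step in an adaptive metric.

All decisions are made by smooth functions. The resulting derivative may be huge, but it is at most exponential in a polynomial. Logarithmically many Newton steps therefore correct it.

### 2.2 Details of Algorithms 1 and 2

Fix $q\in\{1,2\}$, put $L=L_q$, and let $0<\varepsilon\le L$. Let $Q=2+nL/\varepsilon$, multiplied by $kM$ when Assumption B is used, and let $\Lambda=\ln Q$. We write *poly* for $Q^{O(1)}$ with an absolute exponent. Let $K$ be the least power of two with $K\ge4HL/\varepsilon$. Since $H\le n+1$, $K$ is poly.

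**Rescaling.** Put $D=\operatorname{diag}(\sqrt{\beta_i/L})$ and $a_S=D\mathbf 1_S$. Let $\mathcal P$ partition $[n]$ into singletons if $q=1$, and into one block if $q=2$. Then
$$\|a_S\|\le\sum_{\pi\in\mathcal P}\|a_{S,\pi}\|\le1. \tag{1}$$
Define
$$A(x)=\ln\sum_Se^{-\langle x,a_S\rangle},\qquad p_S(x)=e^{-\langle x,a_S\rangle-A(x)},\qquad \mu(x)=-\nabla A(x)=D\mu_{\mathcal S}(Dx).$$
By (1), $\mu$ is $1$-Lipschitz and $\|\mu\|\le1$. For $1\le\kappa\le K$, put
$$\phi_\kappa(v)=\kappa\Big(\frac{f(D^{-1}v;\theta)}{L}+\frac{\|v\|^2}{2K}\Big),\qquad G_\kappa=A+\phi_\kappa^* .$$
The function $\phi_\kappa$ is $2\kappa$-smooth and $1/K$-strongly convex. Thus $G_\kappa$ is $1/(2\kappa)$-strongly convex and $\nabla\phi_\kappa^*$ is $K$-Lipschitz. The minimizer of $G_K$ is the unique zero of
$$\Psi(x,\theta)=x-\nabla\phi_K(\mu(x)).$$

Below, $C_1,C_2,C_3$ are sufficiently large absolute constants, chosen in that order.

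> **Algorithm 1: Equilibrium computation**
>
> 1. Set $x\leftarrow\nabla\phi_1(0)$.
> 2. For $\kappa=1,2,4,\dots,K/2$, set $x\leftarrow2\operatorname{Reduce}(\kappa,3H,x)$.
> 3. For $\Delta=3H,H,H/3,\dots$, while $\Delta>Q^{-C_1}$, set $x\leftarrow\operatorname{Reduce}(K,\Delta,x)$.
> 4. Under Assumption B, if $\varepsilon\le LH^2/n^3$, repeat $x\leftarrow x-(\partial_x\Psi)^{-1}\Psi$ for $\lceil C_3\Lambda\rceil$ steps.
> 5. Return $y_\varepsilon(\theta)=\mu_{\mathcal S}(Dx)$.

Reduce divides an upper bound $\Delta$ on the dual error by three. It uses the routines Center and Search of Section 3. With $C_0$ from Lemma 1, its parameters are
$$N=\big\lceil C_2\min\{n\Lambda,(KH)^{1/3}\Lambda^2\}\big\rceil,\qquad \ell=\lfloor\log_2N\rfloor+1,$$
$$\rho=\sqrt{\frac{8\ell^3(1+\Delta)}{\Delta}},\qquad \eta=\frac1{40\rho},\qquad \gamma=\sqrt{\frac{N\Delta}{512C_0\kappa}},\qquad \sigma=\frac{\Delta}{8\gamma},$$
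$$R=2\sqrt{K\Delta}+N(\sigma+\sqrt n+1),\qquad \zeta=\min\Big\{1,\frac{\Delta}{20N(KR+5)}\Big\}.$$
These numbers and their reciprocals are poly, and they do not depend on $\theta$.

> **Algorithm 2: $\operatorname{Reduce}(\kappa,\Delta,u_0)$**
>
> Set $\phi=\phi_\kappa$, $\bar u_0=u_0$, $\xi_1=0$, and $U_\pi=I$ for $\pi\in\mathcal P$. For $t=1,\dots,N$:
>
> 1. Let $\mathcal J_t=\{t-2^j: j\ge0,\ 2^j\text{ divides }t\}$. Let $w_t$ be the average of $u_s$ over $s\in\mathcal J_t$, and put $z_t=u_0+\sigma\xi_t$.
> 2. Put $\Omega_t(b)=\sum_\pi\sqrt{\gamma^2+b_\pi^\top U_\pi b_\pi}$ and $\varphi_t(v)=\phi(v)+\eta\,\Omega_t(v-\mu(u_{t-1}))$.
> 3. Compute $(x_t,v_t)=\operatorname{Search}(\varphi_t,w_t,z_t)$.
> 4. Put $u_t=\nabla\phi(v_t)$, $g_t=v_t-\mu(x_t)$, $b_t=v_t-\mu(u_{t-1})$ and $e_t=\nabla\Omega_t(b_t)$.
> 5. Update $U_\pi\leftarrow U_\pi-e_{t,\pi}e_{t,\pi}^\top$. Pass $g_t/\gamma$ to Center and receive $\xi_{t+1}$.
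> 6. Let $\bar u_t$ be the first output of $\operatorname{Search}(\phi,\bar u_{t-1},u_t)$.
>
> Return $\bar u_N$.

By the Sherman–Morrison formula, after round $t$,
$$U_\pi=\Big(I+\gamma^{-2}\sum_{s\le t}b_{s,\pi}b_{s,\pi}^\top\Big)^{-1}. \tag{2}$$
Hence $0\prec U_\pi\preceq I$. Each $\Omega_t$ is therefore convex and $1/\gamma$-smooth, with $\|\nabla\Omega_t\|\le\sqrt n$.

### 2.3 Convergence guarantee

**Theorem 1.** *Let Assumption A hold, and let $q\in\{1,2\}$, $L=L_q$ and $0<\varepsilon\le L$.*

**(a) Accuracy.** *For every $\theta$, Algorithm 1 returns $y_\varepsilon(\theta)\in\mathcal C$ with $\operatorname{gap}(y_\varepsilon(\theta);\theta)\le\varepsilon$. It makes at most*
$$T=O\Big(\min\Big\{\Big(\frac{LH^2}{\varepsilon}\Big)^{1/3}\Lambda^5,\ n\Lambda^4\Big\}\Big)$$
*softmin calls. It makes at most $T$ cost evaluations if $q=1$, and poly many if $q=2$.*

**(b) Differentiability.** *The sequence of operations does not depend on $\theta$. If the costs are jointly $C^1$, then every operation is $C^1$, so backpropagation computes $\nabla y_\varepsilon(\theta)$.*

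**(c) Convergence of derivatives.** *Let Assumption B hold and let $\varepsilon\le LH^2/n^3$. Then, for every $\theta$,*
$$\|\nabla y_\varepsilon(\theta)\|\le\max_{y\in\mathcal C}\frac{\|\partial_\theta c(y;\theta)\|}{\min_i\partial_yc_i(y_i;\theta)}+\frac\varepsilon L .$$
*At every $\theta$ where $y(\cdot)$ is differentiable, there is a constant $C_\theta$, independent of $\varepsilon$, such that*
$$\|\nabla y_\varepsilon(\theta)-\nabla y(\theta)\|\le C_\theta\sqrt\varepsilon .$$

The proof is in Appendix B. With $q=1$, a budget of $T$ calls to each oracle gives
$$f(y_\varepsilon(\theta);\theta)-f(y(\theta);\theta)=\tilde O\Big(\frac{L_1H^2}{T^3}\Big).$$
Up to logarithms, this beats $L_2H/T^2$ once $T$ exceeds $hH$. If only softmin calls are counted, the choice $q=2$ gives $\tilde O(L_2H^2/T^3)$. That is an improvement once $T$ exceeds $H$, which is the whole range where $L_2H/T^2$ beats the Frank–Wolfe bound $L_2/T$.

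On a fixed instance, the second term in (a) makes both the error and the Jacobian error $O(\exp(-\Omega((T/n)^{1/4})))$. The bound in (c) shows that $y(\cdot)$ is locally Lipschitz, hence differentiable almost everywhere. So for $F\in C^1$, the backpropagated gradient of $F(\theta,y_\varepsilon(\theta))$ converges to the leader's true gradient almost everywhere. By dominated convergence, it also converges in $L^p_{\rm loc}$ for all $p<\infty$.

### 2.4 Implementation consideration: cost on a decision diagram

A softmin call takes $O(n+|\mathsf Z|)$ time on a ZDD $\mathsf Z$ [1]. Center takes $O(nN+N^3)$ operations per round. For $q=1$, the total time is therefore $\tilde O(T|\mathsf Z|+nT^2+T^4)$.

A Newton step needs the slopes $\partial_yc_i$, which backpropagation uses in any case. It also needs the covariance $\Sigma$ of $\mathbf 1_S$ under the softmin distribution, and $n+1$ softmin calls give this exactly. Lowering $\lambda_j$ by $\ln2$ doubles the weight of the strategies containing $j$. So, with $y=\mu_{\mathcal S}(\lambda)$, column $j$ of $\Sigma$ equals
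$$(1+y_j)\big(\mu_{\mathcal S}(\lambda-(\ln2)\mathbf 1_{\{j\}})-y\big). \tag{3}$$

## 3 Smooth subroutines

### 3.1 A cutting-plane routine that keeps every cut

Center receives vectors $g_1,g_2,\dots$ and returns points $\xi_1=0,\xi_2,\dots$. It stores scaled copies $h_j$ of its inputs. Define
$$s_j(\xi)=1+\langle h_j,\xi_j-\xi\rangle,\qquad B_t(\xi)=I+\sum_{j\le t}\frac{h_jh_j^\top}{s_j(\xi)^2}.$$
On the set where $s_1,\dots,s_t>0$, define
$$P_t(\xi)=\tfrac12\|\xi\|^2-\sum_{j\le t}\ln s_j(\xi)+\ln\det B_t(\xi).$$
Let $\tau>0$ be a sufficiently small absolute constant. On receiving $g_t$, Center sets
$$B=B_{t-1}(\xi_t),\qquad h_t=\frac{\tau g_t}{\sqrt{1+g_t^\top B^{-1}g_t}}.$$
It obtains $\xi_{t+1}$ from $\xi_t$ by $\lceil10\ln(4/\tau)\rceil$ steps $\xi\leftarrow\xi-\frac18B^{-1}\nabla P_t(\xi)$. All points lie in the span of the $h_j$. Using their Gram matrix and the Woodbury identity, round $t$ takes $O(nt+t^3)$ operations.

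**Lemma 1.** *For all inputs, Center is well defined and $C^\infty$, and $\|\xi_{t+1}-\xi_t\|\le1$. There is an absolute constant $C_0$ with the following property. If some $\xi^*$ satisfies $\langle g_t,\xi_t-\xi^*\rangle\ge1$ for all $t\le N$, then*
$$N\le C_0\Big(\|\xi^*\|^2+\ln\det\Big(I+\sum_{t\le N}g_tg_t^\top\Big)\Big).$$

### 3.2 Line search without branching

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\psi$ be nondecreasing on $[0,1]$, and let $\tilde\psi$ be within $\delta$ of $\psi$. *Soft bisection* starts from $[a,b]=[0,1]$ and repeats
$$m=\tfrac{a+b}2,\qquad a\leftarrow a+(m-a)\chi\big(\tilde\psi(m)/\delta\big),\qquad b\leftarrow b-(b-m)\chi\big(-\tilde\psi(m)/\delta\big).$$
$\operatorname{Search}(\varphi,w,z)$ applies this to the derivative of $A+\varphi^*$ along $[w,z]$. Appendix A specifies how $\nabla\varphi^*$ is approximated.

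**Lemma 2.** *Let $\varphi$ be $\phi_\kappa$ or one of the $\varphi_t$, and let $w,z$ be within distance $R$ of the minimizer of $G_\kappa$. By a fixed sequence of oracle calls and smooth operations, Search returns $x\in[w,z]$ and $v$ such that*

- **(S1)** $\|\nabla\varphi(v)-x\|\le\zeta$;
- **(S2)** $\langle v-\mu(x),x'-x\rangle\ge-\zeta$ *for all $x'\in[w,z]$;*
- **(S3)** $(A+\varphi^*)(x)\le\min_{[w,z]}(A+\varphi^*)+\zeta$.

*It makes $O(\Lambda)$ softmin calls. It makes $O(\Lambda^2)$ cost evaluations if $q=1$, and poly many if $q=2$.*

## 4 Optimality of the exponent

Call a deterministic method *label-blind* if the following holds whenever $\beta_i=\beta_j$: as long as every oracle answer has had equal $i$th and $j$th entries, so does the next query or the output. The algorithm of [1] is label-blind. So is Algorithm 1 without step 4, which part (a) of Theorem 1 does not need.

**Proposition 2.** *For every $T\ge1$, there is a game with $n=d=4T+2$, $h=2$ and affine costs of slope $1$ with the following property. Every label-blind method that makes at most $T$ softmin calls and outputs a point of $\mathcal C$ has potential error at least $1/(1296\,T^3)$. The number of cost evaluations is unrestricted.*

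The proof is in Appendix C. In this game $L_1=4$ and $H=O(\log(T+1))$, so Theorem 1(a) is tight up to logarithms within this class.

## 5 Conclusion and discussion

The oracles used in [1] support a differentiable algorithm with a cubic rate, and its derivatives converge wherever the true derivative exists.

Several limitations remain. The logarithmic factors are large, and we have studied neither finite precision nor practical performance. The guarantee on derivatives applies in the high-accuracy regime $\varepsilon\le LH^2/n^3$, and $C_\theta$ depends on the instance. That guarantee concerns our algorithm, so derivative convergence for the particular iteration of [1] is not settled here. Finally, the lower bound does not cover methods that use resource labels or inspect the ZDD.

# Appendix

## A Analysis of the subroutines

**Proof of Lemma 1.**

*Curvature.* Fix a point and a direction $w$. Put $\nu_j=\langle h_j,w\rangle/s_j$ and $k_j=B_t^{-1/2}h_j/s_j$. The second derivative of $\ln\det B_t$ along $w$ is
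$$6\sum_j\nu_j^2\|k_j\|^2-4\sum_{i,j}\nu_i\nu_j\langle k_i,k_j\rangle^2.$$
The double sum is a squared Frobenius norm, so it is nonnegative. It is at most $\sum_j\nu_j^2\|k_j\|^2$, because $2\nu_i\nu_j\le\nu_i^2+\nu_j^2$ and $\sum_jk_jk_j^\top\preceq I$. The other terms of $P_t$ have Hessian $B_t$. Hence
$$B_t\preceq\nabla^2P_t\preceq7B_t .$$

*Invariant.* In round $t$, let $\|\cdot\|_B$ be the norm defined by $B=B_{t-1}(\xi_t)$, and let $\|\cdot\|_*$ be its dual. We show by induction that $\|\nabla P_{t-1}(\xi_t)\|_*\le\tau^2$. This holds for $t=1$. Put
$$\vartheta_t=(1+\|g_t\|_*^2)^{-1/2},\qquad \alpha_t=\|h_t\|_*=\tau\sqrt{1-\vartheta_t^2}.$$

Consider the ball where $r:=\|\xi-\xi_t\|_B\le3\tau$. There, $|s_j(\xi)/s_j(\xi_t)-1|\le r$ for all $j\le t$. So both $B_{t-1}(\xi)$ and $B_t(\xi)$ lie between $(1-O(\tau))B$ and $(1+O(\tau))B$. For small $\tau$, the Hessians of $P_{t-1}$ and $P_t$ thus lie between $0.9B$ and $8B$ on the ball. Moreover,
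$$P_t-P_{t-1}=-\ln s_t+\ln(1+\omega),\qquad \omega=\frac{h_t^\top B_{t-1}(\xi)^{-1}h_t}{s_t(\xi)^2}=\alpha_t^2(1\pm O(r)). \tag{4}$$
Therefore $\|\nabla P_t(\xi_t)\|_*\le\tau+O(\tau^2)\le2\tau$.

Each step inside the ball multiplies the dual norm of the gradient by at most $1-0.9/8<0.9$. The total path length is at most $\frac18\cdot2\tau\cdot10<3\tau$, so all steps stay in the ball. At the end, the gradient has dual norm at most $\tau^2/2$, and hence at most $\tau^2$ in the next round's norm. This proves the invariant. It also proves that the routine is well defined and smooth, and, as $B\succeq I$, that $\|\xi_{t+1}-\xi_t\|\le1$.

*Growth.* Let $r=\|\xi_{t+1}-\xi_t\|_B$. By (4),
$$P_t(\xi_{t+1})-P_{t-1}(\xi_t)\ge-\tau^2r+0.45r^2-\alpha_tr+0.9\alpha_t^2\ge\alpha_t^2/3-3\tau^3 .$$
At local distance $r\le3\tau$ from $\xi_{N+1}$, we have $P_N-P_N(\xi_{N+1})\ge-\tau^2r+0.45r^2$. This is at least $-\tau^4$, and it is positive at $r=3\tau$. Convexity and $P_0(\xi_1)=0$ then give
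$$\inf P_N\ge\sum_{t\le N}\big(\tau^2(1-\vartheta_t^2)/3-3\tau^3\big)-\tau^4 .$$

*Comparison.* By hypothesis, $s_t(\xi^*)\ge1+\tau\vartheta_t$. Hence $\ln s_t(\xi^*)\ge\tau^2\vartheta_t^2/3$ and $B_N(\xi^*)\preceq I+\sum_tg_tg_t^\top$. Evaluating $P_N$ at $\xi^*$ yields
$$N(\tau^2/3-3\tau^3)-\tau^4\le\tfrac12\|\xi^*\|^2+\ln\det\Big(I+\sum_tg_tg_t^\top\Big).$$
Take $C_0=4/\tau^2$. ∎

**Proof of Lemma 2.**

*Soft bisection.* Suppose that $\psi$ is $E$-Lipschitz and $|\psi|\le E$. Each step moves at least one endpoint to the midpoint, so the interval at least halves. The endpoint $a$ moves only if $\tilde\psi(m)<\delta$. By monotonicity, at all times $a=0$ or $\psi(a)\le2\delta$. Likewise, $b=1$ or $\psi(b)\ge-2\delta$.

After $\lceil\log_2(E/\delta)\rceil$ steps, the midpoint $s$ therefore satisfies
$$\psi(s)(s'-s)\ge-3\delta\qquad\text{for all }s'\in[0,1]. \tag{5}$$
If $\psi(0)\le0\le\psi(1)$, it also satisfies $|\psi(s)|\le3\delta$.

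*Inverting $\nabla\varphi$.* Let $x^*$ minimize $G_\kappa$, so that $\nabla\phi_\kappa^*(x^*)=\mu(x^*)$. The map $V=\nabla\varphi^*$ is $K$-Lipschitz, and $\|\nabla\phi_\kappa(V(x))-x\|\le\sqrt n$. So on $[w,z]$,
$$\|V(x)\|\le R':=1+K(R+\sqrt n).$$
Put $\delta=\zeta/4$ and $\delta'=\delta/(1+2KR)$. We compute $\tilde V(x)$ with $\|\nabla\varphi(\tilde V(x))-x\|\le\delta'$ as follows.

- If $q=1$, then $\varphi$ is separable. We solve the equations $\partial_i\varphi(v_i)=x_i$ on $[-R',R']$ by soft bisection with tolerance $\delta'/(3\sqrt n)$. One cost evaluation serves all coordinates at once, so $O(\Lambda)$ evaluations suffice.
- If $q=2$, we run gradient descent on $\varphi-\langle x,\cdot\rangle$ from $0$, with step $1/(2K+1/\gamma)$. The condition number is poly, so a fixed poly number of steps suffices.

In both cases $\|\tilde V-V\|\le K\delta'$.

*The search.* Put $x_s=w+s(z-w)$ and $\psi(s)=\langle V(x_s)-\mu(x_s),z-w\rangle$. This is the derivative of the convex function $s\mapsto(A+\varphi^*)(x_s)$, and $E$ can be taken poly. Replacing $V$ by $\tilde V$ gives a function $\tilde\psi$ within $2RK\delta'\le\delta$ of $\psi$.

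Run soft bisection and return $(x_s,\tilde V(x_s))$. Then (S1) holds by construction. Inequality (5) gives (S3) by convexity, and it gives (S2) because $|\tilde\psi-\psi|\le\delta$. ∎

## B Proof of Theorem 1

We first analyze one stage and then the derivative of the regularized equilibrium.

**Lemma 3.** *Let $1\le\kappa\le K$ and $Q^{-C_1}\le\Delta\le3H$. If $G_\kappa(u_0)-\min G_\kappa\le\Delta$, then $G_\kappa(\bar u_N)-\min G_\kappa\le\Delta/3$.*

**Proof.** Write $G=G_\kappa$, with minimizer $x^*$.

*Step 1: preliminary bounds.* Strong convexity gives $\|u_0-x^*\|^2\le4\kappa\Delta$, and Lemma 1 gives $\|z_t-u_0\|\le N\sigma$. Condition (S1) reads
$$\|x_t-u_t-\eta e_t\|\le\zeta, \tag{6}$$
so $\|u_t-x_t\|\le\sqrt n+1$. Each $x_t$ is a convex combination of $z_t$ and earlier points $u_s$. By induction, all endpoints passed to Search lie within $R$ of $x^*$, so Lemma 2 applies throughout. Since $v_t=\nabla\phi^*(u_t)$, we also have $\|g_t\|\le KR+2$.

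Call a sequence $(e_t')$ *admissible* if $\sum_t\langle a_S,e_t'\rangle^2\le1$ for every $S$. The matrices $U_\pi$ stay positive definite, so $\sum_te_{t,\pi}e_{t,\pi}^\top\preceq I$. By (1) and the triangle inequality in $\mathbb R^N$, the sequence $(e_t)$ is admissible. Also, $\langle b_t,e_t\rangle\ge0$.

Define
$$\mathrm{KL}(x,u)=A(u)-A(x)+\langle\mu(x),u-x\rangle .$$
This is the relative entropy of $p(x)$ with respect to $p(u)$. It is $2$-Lipschitz in $u$, and it dominates the squared Hellinger distance:
$$\mathrm{KL}(x,u)\ge\sum_S\big(\sqrt{p_S(x)}-\sqrt{p_S(u)}\big)^2. \tag{7}$$
We have $e^s\le1+s+s^2$ for $|s|\le1$. Applying this with $s=\eta\langle a_S,e_t\rangle$ and using (6) gives
$$\mathrm{KL}(x_t,u_t)\le\mathrm{KL}(x_t,x_t-\eta e_t)+2\zeta\le\eta^2\sum_Sp_S(x_t)\langle a_S,e_t\rangle^2+2\zeta. \tag{8}$$

*Step 2: telescoping.* Put $m_t=\mu(x_t)-\mu(u_{t-1})$, so that $g_t=b_t-m_t$. Convexity of $\phi^*$ and the definition of $\mathrm{KL}$ give, for every $u$,
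$$G(u)-G(u_t)\ge\langle g_t,u-u_t\rangle+\mathrm{KL}(x_t,u)-\mathrm{KL}(x_t,u_t).$$
Let $E_t=\eta|\langle m_t,e_t\rangle|+\mathrm{KL}(x_t,u_t)+\zeta(KR+3)$. By (6),
$$G(u)-G(u_t)\ge\langle g_t,u-x_t\rangle+\zeta+\mathrm{KL}(x_t,u)+\eta\langle b_t,e_t\rangle-E_t. \tag{9}$$
Define
$$E=\sum_tE_t,\qquad X=\Delta+E,\qquad \Pi=\sum_t\langle b_t,e_t\rangle,\qquad J=\sum_t\sum_{s\in\mathcal J_t}\mathrm{KL}(x_t,u_s).$$

Sum (9) over $u=u_s$ with $s\in\mathcal J_t$, and over all $t$. The first two terms on the right have a nonnegative sum, by (S2) at $w_t$. On the left, the pairs with $t-s=2^j$ telescope to at most $\Delta$, for each of the $\ell$ values of $j$. Since $1\le|\mathcal J_t|\le\ell$,
$$J+\eta\Pi\le\ell X. \tag{10}$$

*Step 3: a dominating measure.* Let $\bar p_S$ be the maximum of $p_S$ over $u_0,\dots,u_N,x_1,\dots,x_N$, and let $W=\sum_S\bar p_S$. We bound $W$ by the Rademacher–Menshov chaining argument.

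Join $x_t$ by an edge to $u_t$ and to each $u_s$ with $s\in\mathcal J_t$. Repeatedly deleting the lowest binary one of the index connects every point to $u_0$ by a path of at most $2\ell$ edges. Let $\delta_S$ be the sum, over all edges, of the squared differences of $\sqrt{p_S}$. Cauchy–Schwarz gives $\bar p_S\le2p_S(u_0)+4\ell\delta_S$. By (7) and (10), $\sum_S\delta_S\le J+E\le2\ell X$. As $X\ge\Delta$,
$$W\le2+8\ell^2X\le\rho^2X/\ell. \tag{11}$$

For any admissible $(e_t')$, using $t-1\in\mathcal J_t$ and Cauchy–Schwarz,
$$\sum_t|\langle m_t,e_t'\rangle|\le\sum_{t,S}\Big|\sqrt{p_S(x_t)}-\sqrt{p_S(u_{t-1})}\Big|\cdot2\sqrt{\bar p_S}\,|\langle a_S,e_t'\rangle|\le2\sqrt{JW}\le2\rho X. \tag{12}$$
By (8), $\sum_t\mathrm{KL}(x_t,u_t)\le\eta^2W+2N\zeta$. Together with (11) and (12), this gives
$$E\le(2\eta\rho+\eta^2\rho^2)X+N\zeta(KR+5)\le0.051(\Delta+E)+0.05\Delta .$$
Hence $E\le\Delta/8$ and $X\le2\Delta$. By (10), $\Pi\le80\rho\ell\Delta$.

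*Step 4: the determinant of the cuts.* For a sequence $(g_t)$, write $\mathrm{LD}(g)=\ln\det(I+\gamma^{-2}\sum_tg_tg_t^\top)$.

Let $s=b_{t,\pi}^\top U_\pi b_{t,\pi}/\gamma^2$, with $U_\pi$ taken before its update in round $t$. By (2), that update increases $\ln\det U_\pi^{-1}$ by
$$\ln(1+s)\le\frac{s}{\sqrt{1+s}}=\frac{\langle b_{t,\pi},e_{t,\pi}\rangle}{\gamma}.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Therefore $\mathrm{LD}(b)\le\Pi/\gamma$.

The columns of any matrix of spectral norm at most $1$ form an admissible sequence. So (12) bounds the sum of the singular values of $[m_1,\dots,m_N]$ by $4\rho\Delta$. Since $\ln(1+s^2)\le s$ for $s\ge0$, we get $\mathrm{LD}(m)\le4\rho\Delta/\gamma$.

Finally, $g_tg_t^\top\preceq2b_tb_t^\top+2m_tm_t^\top$, and $Y\mapsto\ln\det(I+Y)$ is monotone and subadditive on positive semidefinite matrices. Thus
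$$\mathrm{LD}(g)\le2\,\mathrm{LD}(b)+2\,\mathrm{LD}(m)\le\frac{168\rho\ell\Delta}{\gamma}=O\Big(\ell^{5/2}\sqrt{KH/N}\Big). \tag{13}$$
The bound $\|g_t\|\le KR+2$ also gives
$$\mathrm{LD}(g)=O\big(n(\Lambda+\ln C_2)\big). \tag{14}$$

*Step 5: some iterate is good.* Suppose that $G(u_t)-G(x^*)>\Delta/4$ for all $t\le N$. Apply (9) with $u=x^*$, and (S2) with $x'=z_t$:
$$\langle g_t,z_t-x^*\rangle\ge G(u_t)-G(x^*)-E_t\ge\Delta/8=\gamma\sigma .$$
Lemma 1 therefore applies to the inputs $g_t/\gamma$ and the point $\xi^*=(x^*-u_0)/\sigma$. Here $\|\xi^*\|^2\le256\kappa\gamma^2/\Delta=N/(2C_0)$, so $N\le2C_0\,\mathrm{LD}(g)$.

By (13) and (14), we have both $N^3=O(\ell^5KH)$ and $N=O(n(\Lambda+\ln C_2))$. Since $\ell=O(\Lambda+\ln C_2)$, this contradicts the definition of $N$ when $C_2$ is large.

Hence some $u_t$ has error at most $\Delta/4$. By (S3), the error of $\bar u_N$ is at most $\Delta/4+N\zeta\le\Delta/3$. ∎

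From now on, $x^*(\theta)$ is the minimizer of $G_K$, and $y^K(\theta)=\mu_{\mathcal S}(Dx^*(\theta))$.

**Lemma 4.** *If $\|x-x^*\|\le1/(3K)$, then $\operatorname{gap}(\mu_{\mathcal S}(Dx);\theta)\le4HL/K$.*

**Proof.** The map $\Psi$ is $(1+2K)$-Lipschitz in $x$, so $\|\Psi(x,\theta)\|\le1$. Let $y=\mu_{\mathcal S}(Dx)$ and $v=Dy$. Then
$$\tfrac KLD^{-1}c(y;\theta)=x-\Psi(x,\theta)-v,$$
which is within distance $2$ of $x$. The entropy of $p(x)$ equals $\langle x,v\rangle+A(x)$ and is at most $\ln d$. Since $A(x)\ge-\langle x,a_S\rangle$, we get $\langle x,v-a_S\rangle\le\ln d$ for every $S$. Therefore
$$\tfrac KL\langle c(y;\theta),y-\mathbf 1_S\rangle\le\ln d+2\|v-a_S\|\le4H. \qquad∎$$

**Lemma 5.** *Under Assumption B,*
$$\|\nabla y^K(\theta)\|\le\max_{y\in\mathcal C}\frac{\|\partial_\theta c(y;\theta)\|}{\min_i\partial_yc_i(y_i;\theta)}.$$
*If $y(\cdot)$ is differentiable at $\theta$, then $\|\nabla y^K(\theta)-\nabla y(\theta)\|=O(K^{-1/2})$ as $K\to\infty$. The implied constant depends on the instance and on $\theta$.*

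**Proof.** In the original coordinates, the equation $\Psi=0$ gives
$$y^K=\mu_{\mathcal S}\Big(\tfrac KL\big(c(y^K;\theta)+\operatorname{diag}(\beta)\,y^K/K\big)\Big).$$
Let $\Sigma$ be the covariance of $\mathbf 1_S$ under this softmin distribution. Put
$$\Gamma=\operatorname{diag}\big(\partial_yc_i(y_i^K;\theta)+\beta_i/K\big),\qquad Y=\tfrac KL\Gamma^{1/2}\Sigma\,\Gamma^{1/2}\succeq0 .$$
The implicit function theorem gives
$$\nabla y^K=-\Gamma^{-1/2}(I+Y)^{-1}Y\,\Gamma^{-1/2}\,\partial_\theta c(y^K;\theta). \tag{15}$$
Since $\|(I+Y)^{-1}Y\|\le1$, the first claim follows.

*Two consequences of differentiability.* Fix a direction $\dot\theta$. Write $y_s=y(\theta+s\dot\theta)$ and $\lambda_s=c(y_s;\theta+s\dot\theta)$, with derivatives $\dot y$ and $\dot\lambda$ at $s=0$. Let $\mathcal F$ be the face of $\mathcal C$ that contains $y_0$ in its relative interior. Let $\mathcal S^*$ be the set of cheapest strategies under $\lambda_0$.

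First, every linear inequality that is valid on $\mathcal C$ and tight at $y_0$ holds at $y_s$ for both signs of $s$. Its slack thus has derivative zero at $s=0$. Hence $\dot y$ is parallel to $\mathcal F$.

Second, for $S\in\mathcal S^*$, the function $\langle\lambda_s,\mathbf 1_S-y_s\rangle$ is nonnegative and vanishes at $s=0$. Its derivative there is zero. Hence $\langle\dot\lambda,\mathbf 1_S\rangle$ takes the same value for all $S\in\mathcal S^*$.

*The covariance.* The function $f(\cdot;\theta)$ is strongly convex on $\mathcal C$, so Lemma 4 gives $\|y^K-y_0\|=O(K^{-1/2})$. In particular, the costs at $y^K$ tend to $\lambda_0$. Strategies outside $\mathcal S^*$ therefore have total probability $e^{-\Omega(K)}$. By the second consequence,
$$\|\Sigma\dot\lambda\|\le e^{-\Omega(K)}. \tag{16}$$

Since $y^K\to y_0\in\mathcal F$, the probability that $\mathbf 1_S\in\mathcal F$ tends to $1$. Conditioned on this event, the distribution is a softmin distribution on the vertices of $\mathcal F$, and its mean tends to $y_0$.

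For a minimal exponential family on a finite set, the map from parameters to means is a homeomorphism onto the interior of the convex hull [21, Proposition 3.2 and Theorem 3.3]. We apply this in the affine hull of $\mathcal F$. The conditional distribution then converges to one with full support on the vertices of $\mathcal F$. The covariance of this limit is positive definite on directions parallel to $\mathcal F$. By the law of total covariance and the first consequence, there is $\nu>0$ such that
$$\Sigma\succeq\nu\,\dot y\dot y^\top\qquad\text{for all large }K. \tag{17}$$

*The error.* Put $r=\Gamma\dot y+\partial_\theta c(y^K;\theta)\dot\theta-\dot\lambda$. Since the costs are $C^2$, $\|r\|=O(K^{-1/2})$. With $w=\Gamma^{1/2}\dot y$, equation (15) becomes
$$\Gamma^{1/2}(\nabla y^K\dot\theta-\dot y)=-(I+Y)^{-1}\Big(w+Y\Gamma^{-1/2}r+\tfrac KL\Gamma^{1/2}\Sigma\dot\lambda\Big).$$
Both $\Gamma$ and $\Gamma^{-1}$ are bounded. The second term contributes $O(K^{-1/2})$, and the third is exponentially small by (16). For the first term, (17) gives $Y\succeq(K\nu/L)ww^\top$, so
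$$\|(I+Y)^{-1}w\|^2\le w^\top(I+Y)^{-1}w\le\frac{L}{K\nu}.$$
Applying this to each of the $k$ coordinate directions proves the claim. ∎

**Proof of Theorem 1.**

*Accuracy.* At the initial point, $\nabla G_1(x)=-\mu(x)$ has norm at most $1$. By strong convexity, the dual error is at most $1\le3H$.

We have $\phi_{2\kappa}^*(2x)=2\phi_\kappa^*(x)$ and $2A(x)-\ln d\le A(2x)\le2A(x)$. So error $H$ for $G_\kappa$ at $x$ gives error at most $2H+\ln d\le3H$ for $G_{2\kappa}$ at $2x$. By induction, Lemma 3 applies to every call of Reduce. After step 3,
$$\|x-x^*\|\le2\sqrt K\,Q^{-C_1/2}, \tag{18}$$
which is at most $1/(3K)$ for large $C_1$. We show below that step 4 does not increase this distance. Lemma 4 then gives gap at most $4HL/K\le\varepsilon$.

*Number of calls.* There are $O(\Lambda)$ stages of $N$ rounds each. By Lemma 2, they make $O(N\Lambda^2)$ softmin calls. They make $O(N\Lambda^3)$ cost evaluations if $q=1$, and poly many if $q=2$. By (3), step 4 adds $O(n\Lambda)$ calls, and it runs only if $n\le(LH^2/\varepsilon)^{1/3}$. Since $KH=O(LH^2/\varepsilon)$, this proves (a).

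*Differentiability.* All loop lengths are independent of $\theta$. By (2) and Lemmas 1 and 2, steps 1–3 consist of cost evaluations and $C^\infty$ operations. In step 4 the costs are $C^2$, and
$$\partial_x\Psi=I+B\,\nabla^2A(x),\qquad\text{where}\quad I\preceq B:=\nabla^2\phi_K(\mu(x))\preceq2KI .$$
Conjugating by $B^{1/2}$ shows that $\partial_x\Psi$ is invertible, with $\|(\partial_x\Psi)^{-1}\|\le\sqrt{2K}$. So the Newton steps are $C^1$. This proves (b).

*The derivative before step 4.* Assume B, and let $x^0(\theta)$ be the point reached after step 3. It is computed by poly many operations. Each has partial derivatives at most $\exp(\mathrm{poly})$ at the values that occur, for the following reasons.

- Dual points enter the computation through linear combinations with fixed coefficients, through the $1$-Lipschitz map $\mu$, and through differences of poly size.
- Primal points $v$ have poly size. At such points, $\nabla\phi_\kappa$ has poly derivatives in $(v,\theta)$, by Assumptions A and B.
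- The tolerances and $\gamma$ are at least $1/\mathrm{poly}$, and $\chi'$ is bounded.
- In Center, $B_t\succeq I$. Each slack $s_j$ starts at $1$ and changes by a factor in $[1/2,2]$ per round.

By the chain rule, $\|\nabla x^0\|\le\exp(\mathrm{poly})$.

*The Newton steps.* The map $\Psi$ evaluates costs only at loads in $[0,1]$. Its first and second derivatives in $(x,\theta)$ are therefore poly, uniformly in $x$.

Let $\mathcal N(x,\theta)=x-(\partial_x\Psi)^{-1}\Psi$. We differentiate this, using $\Psi(x^*,\theta)=0$ and $\nabla x^*=-(\partial_x\Psi)^{-1}\partial_\theta\Psi$ at $x^*$. We obtain a number $P\ge1$, which is poly and independent of $C_1,C_2,C_3$, such that
$$\|\nabla x^*\|\le P,\qquad \|\partial_x\mathcal N\|\le P\|x-x^*\|,\qquad \|\partial_\theta\mathcal N-\nabla x^*\|\le P\|x-x^*\|.$$
For the Newton iterates $x^j$, put $\delta_j=P\|x^j-x^*\|$ and $\epsilon_j=\|\nabla x^j-\nabla x^*\|$. Since $\mathcal N(x^*,\theta)=x^*$,
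$$\delta_{j+1}\le\delta_j^2,\qquad \epsilon_{j+1}\le\delta_j(\epsilon_j+2P).$$
By (18), $\delta_0\le1/2$ for large $C_1$. So the distance to $x^*$ does not increase, and $\delta_j\le2^{-2^j}$. By induction $\epsilon_j\le\epsilon_0+2P$, and hence
$$\epsilon_{j+1}\le2^{-2^j}(\epsilon_0+4P).$$
As $\epsilon_0\le\exp(\mathrm{poly})$, taking $C_3$ large makes the final $\delta_j$ and $\epsilon_j$ smaller than any prescribed $1/\mathrm{poly}$.

The map $x\mapsto\mu_{\mathcal S}(Dx)$ has poly first and second derivatives. Therefore
$$\|\nabla y_\varepsilon(\theta)-\nabla y^K(\theta)\|\le1/K\le\varepsilon/L\qquad\text{for every }\theta .$$
Part (c) now follows from Lemma 5. ∎

## C Proof of Proposition 2

Let $n=4T+2$. The resources are $0,\dots,n-1$, and the strategies are the pairs $\{i,i+1\}$ modulo $n$. Put $c_0(y)=y$, and $c_i(y)=y+1/n$ for $i\ne0$.

For $0\le j<n/2$, give mass $1/n-2j/n^2$ to $\{2j,2j+1\}$ and mass $1/n+2j/n^2$ to $\{2j+1,2j+2\}$. The resulting loads are
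$$y_i^*=\begin{cases}2/n,& i\text{ odd},\\ 2/n-2/n^2,& i\ne0\text{ even},\\ 3/n-2/n^2,& i=0.\end{cases}$$
Every strategy then has the same cost, so $y^*$ is the equilibrium.

Let $I_t=\{t+1,\dots,n-t-1\}$. We claim that, after $t$ softmin calls, all oracle answers so far are constant on $I_t$. If this holds, then the next query is constant on $I_t$, because the method is label-blind. A cost evaluation preserves this property. A softmin answer has entries proportional to $e^{-\lambda_i}(e^{-\lambda_{i-1}}+e^{-\lambda_{i+1}})$, so it is constant on $I_{t+1}$. The claim follows by induction.

The output $y$ is thus constant on $I_T$, which contains $T$ disjoint pairs of adjacent resources. On each pair, the entries of $y^*$ differ by $2/n^2$, so the pair contributes at least $2/n^4$ to $\|y-y^*\|^2$. Since $y\in\mathcal C$ and $f$ is $1$-strongly convex,
$$f(y)-f(y^*)\ge\tfrac12\|y-y^*\|^2\ge\frac{T}{n^4}\ge\frac1{1296\,T^3}. \qquad∎$$
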